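# Planar Sections Accelerate Random-Subspace Frank–Wolfe over Strongly Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Random-subspace Frank–Wolfe (RSFW) solves each linear subproblem on a random $d$-dimensional section of a feasible set in $\mathbb R^n$. In its existing analysis, $d$ affects only the constants. We show that $d$ determines the convergence exponent. For smooth strongly convex objectives over smooth strongly convex sets, RSFW with short steps or exact line search has expected error $O(k^{-4})$ for $d=2$, $O((k\log k)^{-2})$ for $d=3$, and $O(k^{-2})$ for $d=1$ and $d\ge4$. Random planes therefore outperform the full linear oracle, whose worst-case rate under the same step rules is $\Theta(k^{-2})$. For $2\le d\le n-4$, our rates are attained on every instance without strict complementarity, from every nonoptimal starting point. Choosing between a line and a plane by a coin flip gives linear convergence wherever the minimizer lies.

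## 1 Introduction

We study the problem
$$\min_{x\in C}f(x),\qquad C\subset\mathbb R^n,$$
where both $f$ and $C$ are smooth and strongly convex. Section 2 states the assumptions.

**The role of the section dimension.** Poirion, Pokutta and Takeda [1] introduced RSFW to reduce the cost of the linear minimization oracle (LMO) in the Frank–Wolfe (FW) method. It minimizes the linearized objective over $C\cap(x_k+U_k)$, where $U_k$ is a uniformly random $d$-dimensional subspace. They show that this retains a fraction of order $d/n$ of the FW gap on average. From that viewpoint, smaller sections are cheaper and worse. We ask whether this is true: *can a smaller section give a better convergence rate, and which dimension is best?*

**Relation to prior work.** For convex objectives, [1] proves an $O(1/k)$ rate, and a linear rate when the gradient is bounded away from zero on $C$. With the full LMO, Garber and Hazan [2] proved $O(k^{-2})$ for strongly convex $f$ and $C$. Halbey et al. [3] showed that this is tight for short steps and exact line search, even on a ball, using finely tuned starting points. From other starting points they numerically observed rates closer to $k^{-4}$, on an example whose iterates stay in a plane.

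Pokutta [4] obtained the dimension-free rate $O(k^{-4})$ with a different LMO method, which computes approximate projections by an accelerated dual scheme. Grimmer and Liu [5] obtained this rate for perfectly conditioned objectives. Both papers prove matching lower bounds in dimensions that grow with $k$. Our results concern the unmodified FW update with a section oracle. For $d=1$ and exact line search, this is random pursuit [6] restricted to $C$.

We take the tangent-ball comparison and the use of the projected $2\times2$ Gram matrix from [1]. Our upper bound for $d\ge4$ follows the pattern of [2].

**Geometric challenge and insight.** FW is slow when the oracle returns a long chord that is almost orthogonal to the gradient. Inside a section, the chord becomes short when the projected gradient nearly aligns with the projected boundary normal. Alignment imposes $d-1$ conditions. At distance $\varepsilon$ from a degenerate minimizer, a step removes roughly a fraction $\min\{1,\varepsilon/\chi^2_{d-1}\}$ of the error. Its mean has order $\sqrt\varepsilon$ for $d=2$, order $\varepsilon\log(1/\varepsilon)$ for $d=3$, and order $\varepsilon$ for $d\ge4$.

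This heuristic assumes that the ambient angle between gradient and normal has order $\sqrt\varepsilon$. The main work is to control that angle along the trajectory. We bound it from above by a Lyapunov function and from below by a small-ball estimate.

**Contributions.**

1. **Rates by dimension.** We prove the rates in the abstract with explicit dependence on $n$ and $d$. For planes, the expected error is $O((n/k)^4)$.
2. **Accelerated linear convergence.** If the problem has nondegeneracy margin $\sigma>0$, the linear rate for planes scales as $\sqrt\sigma$ rather than $\sigma$.
3. **Instance-wise lower bounds.** If $\sigma=0$ and $2\le d\le n-4$, the rates are exact, including the logarithm for $d=3$.
4. **Mixed sections.** Randomly mixing lines and planes contracts the expected error by $1-c/n$ per step, uniformly in $\sigma$.

**Notation.** Norms are Euclidean and $B(x,r)$ is a closed ball. Positive constants $c,K$ depend only on the parameters $\beta_C,R_{\min},m,L,G_{\max}$ below, and may change between lines. We write $A\lesssim B$ for $A\le KB$, and $A\asymp B$ if also $B\lesssim A$. Subscripts on these symbols indicate further dependence.

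## 2 Problem setup and algorithm

**Assumption 1 (Feasible set).** The convex body $C$ is $\beta_C$-strongly convex:
$$B\big((1-\alpha)x+\alpha y,\ \beta_C\alpha(1-\alpha)\|x-y\|^2\big)\subset C\qquad(x,y\in C,\ \alpha\in[0,1]).\tag{1}$$
Each $\bar x\in\partial C$ has an inward unit normal $\mu(\bar x)$ with $B(\bar x+R_{\min}\mu(\bar x),R_{\min})\subset C$.

This covers the sets in [1], since a $\mathcal C^2$ boundary provides such an $R_{\min}>0$.

**Assumption 2 (Objective).** On $C$, the function $f$ is $m$-strongly convex, $\nabla f$ is $L$-Lipschitz, and $\|\nabla f\|\le G_{\max}$.

Let $x^*$ be the minimizer, $h(x)=f(x)-f(x^*)$ and $h_k=h(x_k)$. The *margin* is
$$\sigma:=\|\nabla f(x^*)\|+\operatorname{dist}(x^*,\partial C).$$
It vanishes exactly when strict complementarity fails.

> **Algorithm 1 (RSFW [1]).** Fix $x_0\in C$ and $1\le d\le n-1$. For $k=0,1,\dots$:
>
> 1. Draw an independent Haar subspace $U_k$ of dimension $d$.
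> 2. Compute $s_k\in\arg\min\{\langle\nabla f(x_k),s\rangle:s\in C\cap(x_k+U_k)\}$.
> 3. Set $x_{k+1}=x_k+\alpha_k(s_k-x_k)$.

For one step $x\mapsto x^+$, write $\ell=\|s-x\|$, $\mathrm{gap}=\langle\nabla f(x),x-s\rangle$ and $\delta=f(x)-f(x^+)$. We use either the short step $\alpha=\min\{1,\mathrm{gap}/(L\ell^2)\}$ or exact line search on $[0,1]$, with $\alpha=0$ if $\ell=0$. For $\ell>0$, smoothness and strong convexity show that both rules satisfy
$$\min\Big\{1,\frac{\mathrm{gap}}{L\ell^2}\Big\}\le\alpha\le\frac{\mathrm{gap}}{m\ell^2},\qquad
\frac12\min\Big\{\mathrm{gap},\frac{\mathrm{gap}^2}{L\ell^2}\Big\}\le\delta\le\frac{\mathrm{gap}^2}{2m\ell^2}.\tag{2}$$
The algorithm commutes with dilations, so we normalize $R_{\min}=5$. This changes only the constants.

## 3 Section geometry and one-step decrease

For $x\in C$, let $t=t(x)=\operatorname{dist}(x,\partial C)$ be its *depth*, and let $\mu=\mu(x)$ be the inward normal at a nearest boundary point. For $x\ne x^*$, set
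$$G=\|\nabla f(x)\|,\qquad u=\nabla f(x)/G,\qquad\theta=\|u-\mu\|.$$
Write $\mu=\cos\phi\,u+\sin\phi\,v$ with a unit vector $v\perp u$ and $\phi\in[0,\pi]$. Let $\Pi$ be the projector onto $U$, and define
$$a=\|\Pi u\|,\quad b=\|\Pi\mu\|,\quad\bar b=\sqrt{2t+b^2},\quad\hat u=\frac{\Pi u}a,\quad q=\langle\mu,\hat u\rangle,\quad\zeta=\|\Pi\mu-q\hat u\|.$$
Almost surely $a,b>0$. Let $\lambda$ be the smallest eigenvalue of the Gram matrix of $\Pi u,\Pi v$. Finally put $\gamma=\langle\hat u,x-s\rangle\le\ell$, so that $\mathrm{gap}=Ga\gamma$.

**Proposition 1 (Length of the section chord).** *Let $\xi=\operatorname{dist}(\Pi\mu,\mathbb R_+\hat u)$. Then:*

1. *$\gamma\ge t$ and $\gamma\ge\bar b-q\ge t/\bar b+(b-q)$, where $b-q\ge\xi^2/(2b)$.*
2. *$\max\{\zeta,\theta\sqrt\lambda/2\}\le\xi\le2\ell$ and $\ell\asymp\gamma+\zeta$.*
3. *$a\gamma\le t+\theta\ell$.*

Together with (2), this gives
$$\delta\gtrsim\min\Big\{Ga\gamma,\ G^2a^2,\ \frac{G^2a^2\gamma^2}{\zeta^2}\Big\},\tag{3}$$
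and, for $d\ge2$ and $\theta>0$,
$$\alpha\lesssim G\Big(\frac{t}{\theta^2\lambda}+\frac1{\sqrt\lambda}\Big).\tag{4}$$
Fractions with zero denominator are read as $+\infty$.

The dimension enters through the functions
$$\omega_2(\tau)=\sqrt\tau,\qquad\omega_3(\tau)=\tau\big(1+\tfrac12\log\tfrac1\tau\big),\qquad\omega_d(\tau)=\tau\quad(d\ge4)$$
on $(0,1]$. We set $\omega_d(0)=0$ and $\omega_d(\tau)=\tau$ for $\tau\ge1$. Then $\omega_d(\tau)\ge\tau$, and
$$\omega_d(\tau)/\sqrt\tau\ \text{ is nondecreasing},\qquad\omega_d(\tau)/\tau\ \text{ is nonincreasing}.\tag{5}$$

**Proposition 2 (One-step decrease).** *Let $x\ne x^*$ and*
$$P=\min\{Gt,G^2/n\},\qquad Q=nG^2t^2/\theta^2,\qquad J=\min\{P,Q\}.$$

1. *If $d\ge2$, then $\delta\gtrsim\frac dnG^2(t+\theta^2)$ with probability at least $1/2$.*
2. *If $d\ge2$ and $t>0$, then $\mathbb E\delta\gtrsim_dP\,\omega_d(J/P)\ge J$.*
3. *If $d=1$, then $\mathbb E\delta\gtrsim P+G^2\theta^3/n$.*

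Part 1 describes a typical section. Part 2 captures the rare, well-aligned sections that dominate the mean when $d\in\{2,3\}$.

## 4 Convergence guarantees

### 4.1 Sections of dimension at least two

**Proposition 3 (Halving time).** *Let $2\le d\le n-1$, $h_0=H>0$ and $N=\min\{k:h_k\le H/2\}$. Then*
$$\mathbb EN\lesssim\frac{n}{d\,\omega_d(\sigma+\sqrt H)}.$$

Define
$$r_2(\tau)=\tau^{-4},\qquad r_3(\tau)=(\tau\log\tau)^{-2},\qquad r_d(\tau)=\tau^{-2}\quad(d\ge4).$$

**Theorem 1 (Rates by section dimension).** *Under Assumptions 1–2, let $2\le d\le n-1$. For every $x_0\in C$ and $k\ge2n/d$,*
$$\mathbb Eh_k\le K\,r_d(dk/n).$$
*Moreover, for all $k\ge0$ and $\varepsilon>0$,*
$$\mathbb P(h_k>\varepsilon)\le2\exp\Big(-c\,\frac{dk}n\,\omega_d(\sqrt\varepsilon)\Big),\qquad
\mathbb Eh_k\le2h_0\exp\Big(-c\,\frac{dk}n\,\omega_d(\sigma)\Big).$$
*The constants do not depend on $n$, $d$, $\sigma$ or $x_0$.*

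### 4.2 Matching lower bounds

**Theorem 2 (Exact rate on every degenerate instance).** *Under Assumptions 1–2, let $\sigma=0$ and $2\le d\le n-4$. There is $c_n>0$, depending only on $n$ and the problem parameters, such that for every $x_0\ne x^*$ and all sufficiently large $k$,*
$$\mathbb P\big(h_k\ge c_n\,r_d(k)\big)\ge c_n.$$
*In particular, $\mathbb Eh_k=\Theta(r_d(k))$.*

For example, take $f(x)=\|x-p\|^2$ on the unit ball of $\mathbb R^n$, with $\|p\|=1$ and $n\ge8$. From every start other than $p$, the expected error is $\Theta(k^{-4})$, $\Theta((k\log k)^{-2})$ and $\Theta(k^{-2})$ for $d=2,3,4$ respectively.

### 4.3 Random lines and mixed sections

Lines behave in the opposite way: they are fast when the gradient vanishes at the minimizer, and can be slow otherwise.

**Theorem 3 (Random lines).** *Under Assumptions 1–2, let $d=1$ and $k\ge1$. Then $\mathbb Eh_k\lesssim(n/k)^2$. If $\nabla f(x^*)=0$, then $\mathbb Eh_k\le(1-c/n)^kh_0$. Otherwise,*
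$$\sup_{x_0\in C}\mathbb Eh_k\gtrsim\|\nabla f(x^*)\|^2/k^2.$$

**Corollary 1 (Uniform linear convergence).** *Under Assumptions 1–2, let $n\ge3$, and choose $d\in\{1,2\}$ by an independent fair coin at each iteration. Then $\mathbb Eh_k\le(1-c/n)^kh_0$, with $c$ independent of $\sigma$.*

## 5 Conclusion and limitations

A random section is more than an approximate LMO. It also changes the length of the returned chord, and in low dimension the occasional short chord determines the rate. Planes have a strictly better worst-case exponent than every other fixed dimension $d\le n-4$, and than the full oracle.

**Limitations.** Theorem 2 does not cover $n-3\le d\le n-1$. We do not claim that the dependence on $n$, on $\sigma$ or on the problem parameters is optimal. In iteration count, the bound $(n/k)^4$ improves on $k^{-2}$ only when $k$ exceeds order $n^2$. The lower bounds concern Algorithm 1 with the two stated step rules, not all methods with a section oracle.

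---

**Appendix roadmap.** Appendix A contains elementary facts about depth, error and Haar subspaces. Appendix B proves the one-step estimates. Appendices C and D prove the upper and lower bounds, and Appendix E treats lines.

## A Technical preliminaries

Extend the depth to $\mathbb R^n$ by $t(y)=\min_{\|\nu\|=1}\max_{w\in C}\langle\nu,w-y\rangle$. This function is concave and 1-Lipschitz. In particular,
$$t(x^+)\ge(1-\alpha)\,t(x).\tag{6}$$

**Lemma 1 (Depth and normals).** *Let $x\in C$ and $z\in\mathbb R^n$.*

1. *$t(x+z)\le t+\langle\mu,z\rangle$. If $t\le4$, then $t(x+z)\ge t+\langle\mu,z\rangle-\frac12\|z\|^2$, and $t(x+\tau\mu)=t+\tau$ for $\tau\in[0,1]$.*
2. *$B(x+\mu,\sqrt{1+2t})\subset C$. If $x+z\in C$, then $\|z\|^2\le t^2+\beta_C^{-1}(t+\langle\mu,z\rangle)$.*
3. *If $t(x)\le4$ and $y\in C$, then $\|\mu(x)-\mu(y)\|\le2\|x-y\|$.*

*Proof.* Let $\bar x$ be the chosen nearest boundary point. The supporting hyperplane at $\bar x$ is tangent to $B(x,t)$, so $x=\bar x+t\mu$.

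*Part 1.* Taking $\nu=-\mu$ gives the upper bound. If $t\le4$, then $B(x+\mu,1+t)\subset C$ because $R_{\min}=5$. Hence $t(x+z)\ge1+t-\|z-\mu\|$. Both remaining claims follow, using $\|z-\mu\|\le(1+\|z-\mu\|^2)/2$ for the first.

*Part 2.* For $t\le4$, use the ball just found. For $t\ge4$, use $B(x+\mu,t-1)\subset B(x,t)$ and $(t-1)^2\ge1+2t$.

Next apply (1) to $\bar x$ and $y\in C$. The resulting ball lies in the supporting half-space, and letting $\alpha\to0$ gives $\langle\mu,y-\bar x\rangle\ge\beta_C\|y-\bar x\|^2$. In particular $\operatorname{diam}C\le1/\beta_C$. Now take $y=x+z$ and use
$$\|z\|^2=\|z+t\mu\|^2-2t(t+\langle\mu,z\rangle)+t^2\le\|z+t\mu\|^2+t^2.$$

*Part 3.* Three applications of part 1 give
$$t(y)+\langle\mu(y),z\rangle\ge t(y+z)\ge t(y)+\langle\mu(x),z\rangle-\tfrac12\|y-x+z\|^2.$$
Choose $z$ of length $\|x-y\|$ in the direction of $\mu(x)-\mu(y)$. ∎

Thus $t,G,h,\sigma\lesssim1$. Also, the function
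$$\psi(x):=\big\|\nabla f(x)-\|\nabla f(x)\|\mu(x)\big\|=G\theta$$
is $K$-Lipschitz on $\{x\in C:t(x)\le4\}$.

**Lemma 2 (Error bounds).** *For $x\ne x^*$,*
$$G\asymp\|\nabla f(x^*)\|+\sqrt h,\qquad G+t\asymp\sigma+\sqrt h,\tag{7}$$
$$h\lesssim G(t+\theta^2),\qquad h\lesssim\min\{Gt,G^2\}+G^2\theta^2.\tag{8}$$

*Proof.* Put $z=x^*-x$. Strong convexity gives $\|z\|\lesssim\sqrt h\lesssim G$. Since $G$ and $t$ are Lipschitz, (7) follows. Strong convexity also gives
$$h\le G\big(\theta\|z\|-\langle\mu,z\rangle\big)-\tfrac m2\|z\|^2.$$
By Lemma 1, $-\langle\mu,z\rangle$ is at most $t+\beta_Ct^2-\beta_C\|z\|^2$, and also at most $t$. Insert each bound and maximize over $\|z\|$. Together with $h\lesssim G^2$, this gives (8). ∎

We next recall the decomposition of a Haar subspace; compare [1, Appendix B]. Let $U'=U\cap u^\perp$, so that $U=U'\oplus\mathbb R\hat u$ orthogonally. Let $S$ be the squared length of the projection of $v$ onto $U'$. Then
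$$\zeta=\sqrt S\sin\phi\le\theta\sqrt S.$$
We have $a^2\sim\mathrm{Beta}(\frac d2,\frac{n-d}2)$. Invariance under orthogonal maps fixing $u$ gives two further facts:

- $U'$ is Haar in $u^\perp$ and independent of $a$. Hence $S\sim\mathrm{Beta}(\frac{d-1}2,\frac{n-d}2)$, with $S=0$ if $d=1$.
- Given $(a,U')$, we have $\hat u=au+\sqrt{1-a^2}\,w$, where $w$ is uniform on the unit sphere of the $(n-d)$-dimensional space $u^\perp\cap U'^\perp$.

**Lemma 3 (Haar estimates).**

1. *If $d\ge2$, then $\mathbb E\lambda^{-1/3}\lesssim(n/d)^{1/3}$.*
2. *Given $U'$, with probability at least $1/2$ we have $a^2\gtrsim1/n$ and $q^2\lesssim d/n$.*
3. *If $d\ge2$ and $0<\tau\le1$, then*
$$\mathbb P(nS\le\tau)\gtrsim_d\tau^{(d-1)/2},\qquad\mathbb P(S\le\tau)+\mathbb P(\lambda\le\tau)\lesssim_n\tau^{(d-1)/2}.$$

*Proof.* Represent a $\mathrm{Beta}(i/2,j/2)$ variable as $X/(X+Y)$, with independent $X\sim\chi_i^2$ and $Y\sim\chi_j^2$. This ratio is independent of $X+Y$. Its moment of order $-1/3$ is therefore
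$$\frac{\mathbb EX^{-1/3}}{\mathbb E(X+Y)^{-1/3}}\lesssim\Big(\frac{i+j}i\Big)^{1/3},$$
by Jensen's inequality in both numerator and denominator. The two diagonal entries of the inverse Gram matrix each have the law of $1/S$, and $1/\lambda$ is at most their sum. This proves part 1. With the Beta density, it also proves the upper bound in part 3.

For part 2, apply Markov's inequality to $a^{-2/3}$ and to $q^2$. Here
$$\mathbb E[q^2\mid U']\le\frac dn+\frac1{n-d}\le\frac{2d+1}n.$$

Finally, take $i=d-1$ and $j=n-d$. The event $Y\ge(n-d)/2$ has probability bounded below by an absolute constant. On it, $nS\le2(d+1)X$. This gives the lower bound in part 3. ∎

Direct integration gives
$$\int_0^1\min\{1,\tau/y\}^{(d-1)/2}\,dy\asymp\omega_d(\tau)\qquad(0<\tau\le1,\ d\ge2).\tag{9}$$

## B One-step estimates

### B.1 Proof of Proposition 1

*Part 1.* The point $x-t\hat u$ lies in the section, so $\gamma\ge t$. The vector $z=\Pi\mu-\bar b\hat u\in U$ satisfies $\|z-\mu\|^2=1+2t$. By Lemma 1, $x+z\in C$, so $\gamma\ge\bar b-q$. Moreover,
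$$\bar b-b=\frac{2t}{\bar b+b}\ge\frac t{\bar b},\qquad b-q=\frac{\|\Pi\mu-b\hat u\|^2}{2b}\ge\frac{\xi^2}{2b}.$$

*Part 2.* Clearly $\xi\ge\zeta$, and $\xi\ge\sqrt\lambda\operatorname{dist}(\mu,\mathbb R_+u)\ge\theta\sqrt\lambda/2$.

The point $s$ lies on $\partial C$. Every $z\in U$ with $\langle\mu(s),z\rangle>0$ is a feasible direction at $s$, and so satisfies $\langle\hat u,z\rangle\ge0$. Hence $\Pi\mu(s)\in\mathbb R_+\hat u$. If $t\le4$, Lemma 1 now gives $\xi\le\|\mu-\mu(s)\|\le2\ell$. If $t>4$, then $\xi\le1<t\le\ell$. Thus $\gamma+\zeta\le3\ell$.

For the reverse inequality, squaring $\gamma+q\ge\bar b$ gives $t-q\gamma\le\gamma^2/2$. Also $\langle\mu,s-x\rangle\le-q\gamma+\zeta\ell$. By Lemma 1,
$$\ell^2\le\gamma^2+\beta_C^{-1}\big(\gamma^2/2+\zeta\ell\big),$$
so $\ell\lesssim\gamma+\zeta$.

*Part 3.* We have $a\gamma=\langle u,x-s\rangle\le\langle\mu,x-s\rangle+\theta\ell\le t+\theta\ell$. ∎

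### B.2 Proof of Proposition 2

*Part 1.* Put $\kappa=\sqrt{d/n}$. The trace of the Gram matrix has mean $2\kappa^2$. By Lemma 3 and Markov's inequality, both eigenvalues are $\asymp\kappa^2$ with probability at least $1/2$. On this event,
$$a\asymp b\asymp\kappa,\qquad\zeta\le\|\Pi(\mu-u)\|\lesssim\kappa\theta,\qquad\gamma\gtrsim\kappa(t+\theta^2),$$
where the last bound is from Proposition 1. Each term of (3) is then $\gtrsim\kappa^2G^2(t+\theta^2)$.

*Part 2.* Here constants may depend on $d$. Suppose that $nS\le1$ and that the event of Lemma 3(2) holds. Then $b^2=q^2+\zeta^2\lesssim1/n$.

- If $t\le1/n$, then $\gamma\ge t/\bar b\gtrsim t\sqrt n$, and (3) gives $\delta\gtrsim\min\{P,Q/(nS)\}$.
- If $t>1/n$, then $\gamma\gtrsim\sqrt t\ge n^{-1/2}\ge\zeta$, and (3) gives $\delta\gtrsim G^2/n\ge P$.

Since $S$ is determined by $U'$,
$$\mathbb E\delta\gtrsim P\int_0^1\mathbb P\Big(nS\le\min\Big\{1,\frac{J}{Py}\Big\}\Big)\,dy\gtrsim P\,\omega_d(J/P),$$
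by Lemma 3(3) and (9).

*Part 3.* Now $S=\zeta=0$, and the same two cases give $\mathbb E\delta\gtrsim P$.

Write $U=\mathbb Rw$ with $w$ uniform on the sphere. The projection of $w$ onto $\operatorname{span}\{u,v\}$ has length $\gtrsim n^{-1/2}$ with probability at least $1/2$. Its direction is uniform and independent of its length. The signs of $\langle w,u\rangle$ and $\langle w,\mu\rangle$ differ on two arcs of length $\phi$. On the middle halves of these arcs, $q=-b$ and $a,b\gtrsim\theta/\sqrt n$. There $\gamma\ge2b$, so (3) gives $\delta\gtrsim G^2\theta^2/n$. This event has probability $\gtrsim\theta$. ∎

## C From one-step decrease to convergence rates

### C.1 Proof of Proposition 3

**Proof idea.** Proposition 2(2) is useful only when $\theta$ is small. We measure misalignment by the excess of $f(x)$ over the best value at the same or greater depth. When this excess is large, it contracts. When it is small, well-aligned sections reduce the error. We track its cube root because $\lambda^{-1/3}$ is integrable even for $d=2$.

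Write $\omega=\omega_d$ and $\eta=\sigma+\sqrt H\lesssim1$. The iterates stay in $\mathcal S=\{x\in C:h(x)\le H\}$. Let $T=\max_{\mathcal S}t>0$.

**Step 1: reduction.** Proposition 2(1) and Lemma 2 give
$$\mathbb E\delta\gtrsim\tfrac dn(G+t)h\gtrsim\tfrac dn\eta H\qquad\text{while }h>H/2.$$
Hence $\mathbb EN\lesssim n/(d\eta)$, which is the claim for $d\ge4$. It is also the claim if $T>1$, because (7) then gives $\eta\asymp1$.

From now on, assume $d\in\{2,3\}$ and $T\le1$. Put $\Lambda=\|\nabla f(x^*)\|+\sqrt H$. Then $G\lesssim\Lambda$ on $\mathcal S$, and $G\asymp\Lambda$ where also $h>H/2$.

**Step 2: the excess.** For $0\le\tau\le T$ and $x\in\mathcal S$, define
$$\Phi(\tau)=\min\{h(y):y\in C,\ t(y)\ge\tau\},\qquad e(x)=h(x)-\Phi(t(x))\in[0,H].$$
The function $\Phi$ is convex and nondecreasing, with $\Phi(0)=0$ and $\Phi\le H$. Its minimizing points lie in $\mathcal S$. Moving such a point along its normal gives
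$$\Phi(\tau')-\Phi(\tau)\le K\Lambda(\tau'-\tau)+\tfrac L2(\tau'-\tau)^2\qquad(\tau\le\tau'\le T).$$
Subdividing $[\tau,\tau']$ shows that $\Phi$ is $K\Lambda$-Lipschitz. Also $\Phi(T)=H$, since otherwise the same move would produce a point of $\mathcal S$ deeper than $T$. Hence $H\lesssim\Lambda T$.

Set $J_0=\Lambda^2T/n$. Then $nJ_0/H\gtrsim\Lambda$ and $nJ_0/H\ge T\ge t(x^*)$, so
$$nJ_0/H\gtrsim\eta.\tag{10}$$

We claim that
$$e(x)\asymp G^2\theta^2.\tag{11}$$
If $t(x+z)\ge t$, then $\langle\mu,z\rangle\ge0$. Hence $f(x)-f(x+z)\le G\theta\|z\|-\frac m2\|z\|^2\le G^2\theta^2/(2m)$.

Conversely, let $z=\tau(\mu-u)$ with $\tau=\min\{1,G/(2L)\}$. Lemma 1 gives $t(x+z)\ge t+\tau(1-\tau)\theta^2/2\ge t$. Smoothness gives $f(x)-f(x+z)\ge\tau G\theta^2/4\gtrsim G^2\theta^2$. This proves (11).

**Step 3: drift of the excess.** We show that for $x\in\mathcal S$ with $h>H/2$,
$$\mathbb E\,e(x^+)^{1/3}\le(1-c_1/n)\,e^{1/3}+K_1J^{1/3}.\tag{12}$$
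By the Lipschitz bound on $\Phi$, we have $e(x^+)\le X+Y$, where
$$X=e-\min\{\delta,e/2\},\qquad Y=KG\,(t-t(x^+))_+.$$
Proposition 2(1) and (11) give $\mathbb EX\le(1-c/n)e$. Hence $\mathbb EX^{1/3}\le(1-c_1/n)e^{1/3}$. We bound the contribution of $Y$ in two ways.

First, $z=x^+-x$ lies in $U$, and $\|z\|\le Ga/m$ by (2). Lemma 1 gives
$$t-t(x^+)\le\min\{t,\ b\|z\|+\|z\|^2/2\}.$$
Since $\mathbb E(ab+a^2)\le2d/n$, we obtain $\mathbb EY\lesssim P$. Subadditivity and concavity of the cube root give (12) with $P$ in place of $J$.

Second, suppose $\theta>0$ and put $Z=Gt/(\theta\sqrt\lambda)$. By (4), (6) and (11),
$$Y\lesssim G\alpha t\lesssim Z^2+G\theta Z\lesssim Z^2+\sqrt X\,Z.$$
Thus $X+Y\le(\sqrt X+KZ)^2$, and so $e(x^+)^{1/3}\le X^{1/3}+(KZ)^{2/3}$. Lemma 3(1) gives $\mathbb EZ^{2/3}\lesssim Q^{1/3}$. This is (12) with $Q$ in place of $J$, and the two bounds together prove (12).

**Step 4: a Lyapunov function.** For a constant $A$ to be chosen, let
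$$V(x)=\Big(\frac{e(x)}{J_0}\Big)^{1/3}+\frac{A\,n}{\omega(\eta)}\,\frac{h(x)}H.$$
At a point of $\mathcal S$ with $h>H/2$, put
$$j=\frac J{J_0},\qquad w=\frac1n\Big(\frac e{J_0}\Big)^{1/3},\qquad p=\frac{n\,\mathbb E\delta}{H\omega(\eta)}.$$
By (12),
$$\mathbb EV(x^+)-V(x)\le-c_1w+K_1j^{1/3}-Ap.\tag{13}$$
We show that the right side is at most $-1$ if $A$ is large enough. Note that $\omega(\eta)\lesssim\sqrt\eta\lesssim1$.

*Case 1: $e\ge H/4$.* Proposition 2 and (11) give $\mathbb E\delta\gtrsim H/n+J$. By (10),
$$p\gtrsim\frac{1+j\eta}{\sqrt\eta}\gtrsim1+\sqrt j,$$
so a large $A$ suffices.

*Case 2: $e<H/4$.* By convexity, $H/4<\Phi(t)\le Ht/T$, so $t\asymp T$. Therefore
$$P\asymp\min\{\Lambda T,\Lambda^2/n\}\gtrsim\max\{H/n,J_0\}.$$
By (5), $P\omega(J/P)$ is nondecreasing in $P$ for fixed $J$. Proposition 2(2), (10) and (5) then give
$$p\gtrsim\frac{\omega(j\eta)}{\omega(\eta)}\ge\min\{j,\sqrt j\}.\tag{14}$$
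If $j$ is below a small constant, then $J<P$, so $J=Q$. By (11), $Qe\asymp nG^4t^2\asymp n^3J_0^2$, which means $w\asymp j^{-1/3}$. Hence there is a constant $j_0\in(0,1)$ such that $c_1w\ge K_1+1$ whenever $j<j_0$. For $j\ge j_0$, (14) shows that a large $A$ suffices.

Since $V\ge0$ on $\mathcal S$, optional stopping and (10) give
$$\mathbb EN\le V(x_0)\lesssim(n/\eta)^{1/3}+n/\omega(\eta)\lesssim n/\omega(\eta).\qquad∎$$

### C.2 Proof of Theorem 1

The iterates form a Markov chain, and $h_k$ is nonincreasing. By Proposition 3 and (5), the expected time spent with $h_k\in(2^i\varepsilon,2^{i+1}\varepsilon]$ is at most $K2^{-i/4}n/(d\,\omega_d(\sqrt\varepsilon))$. Summing over $i\ge0$, the expected time to reach $h\le\varepsilon$ from any point is at most
$$\bar N=\frac{Kn}{d\,\omega_d(\sqrt\varepsilon)}.$$
We may assume $\varepsilon\le\max_Ch$, and then take $\bar N\ge1$. Each block of $\lceil2\bar N\rceil$ steps reaches this level with conditional probability at least $1/2$. This proves the tail bound.

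Put $\tau=dk/n\ge2$. Integrating the tail bound gives
$$\mathbb Eh_k\le2\int_0^\infty e^{-c\tau\omega_d(\sqrt\varepsilon)}\,d\varepsilon.$$
This is $O(\tau^{-4})$ for $d=2$ and $O(\tau^{-2})$ for $d\ge4$. For $d=3$ and $\varepsilon\le1/\tau$, we have $\omega_3(\sqrt\varepsilon)\ge\frac14\sqrt\varepsilon\log\tau$. That range contributes $O((\tau\log\tau)^{-2})$, and the remaining range contributes $O(e^{-c\sqrt\tau})$.

Finally, let $\sigma>0$. By Proposition 3, a block of $\lceil Kn/(d\,\omega_d(\sigma))\rceil$ steps halves the error with conditional probability at least $1/2$. It therefore multiplies the expected error by at most $3/4$, which gives the linear rate. ∎

## D Lower bounds

Throughout this appendix, $\sigma=0$, $2\le d\le n-4$ and $\omega=\omega_d$. **All constants may now depend on $n$.** By Lemma 2 and $\nabla f(x^*)=0$, there is a constant $\theta_0>0$ such that
$$t\lesssim G\asymp\sqrt h\asymp\|x-x^*\|,\qquad\theta\le\theta_0\ \Longrightarrow\ t\asymp G.\tag{15}$$

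**Proof idea.** An iterate of depth $\varepsilon$ has error $\gtrsim\varepsilon^2$, and it loses depth slowly unless $\theta\ll\sqrt\varepsilon$. The points with such a small angle form a thin tube, which a random section of codimension at least four rarely meets. This traps the iterates at scale $\varepsilon$ for about $1/\omega(\varepsilon)$ steps. We then show that the iterates are unlikely to jump over a prescribed scale.

### D.1 Trapping at one scale

**Lemma 4 (Gaining depth).** *If $h(x)>0$ is sufficiently small, then $t(x^+)\gtrsim\sqrt{h(x)}$ with probability $\gtrsim1$.*

*Proof.* Suppose $\theta\le\theta_0$. Since $\ell\ge\gamma\ge t\asymp G$, (2) gives $\alpha\lesssim a$. So $\alpha\le1/2$ with probability $\gtrsim1$, and (6) applies.

Suppose $\theta>\theta_0$. With probability at least $1/2$ we have $\lambda\gtrsim1$. Then $a\asymp\gamma\asymp\ell\asymp1$ by Proposition 1, and $\alpha\asymp G$ by (2). For small $G$, (1) gives $t(x^+)\ge\beta_C\alpha(1-\alpha)\ell^2\gtrsim G$. ∎

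**Lemma 5 (Trapping).** *There is $c_2>0$ such that, if $h_0=\varepsilon^2$ with $0<\varepsilon\le c_2$ and $k\le c_2/\omega(\varepsilon)$, then $\mathbb P(h_k\ge c_2\varepsilon^2)\ge c_2$.*

*Proof.* Apply Lemma 4 twice, using $\sqrt{h_1}\gtrsim t(x_1)$. This gives a constant $c_3>0$ such that the event
$$\mathcal E=\{t(x_1)\ge2c_3\varepsilon,\ t(x_2)\ge2c_3\varepsilon\}$$
has probability at least $c_3$. Let
$$\mathcal D=\{x\in C:h(x)\le\varepsilon^2,\ t(x)\ge c_3\varepsilon\}.$$
On $\mathcal D$ we have $t\asymp G\asymp\sqrt h\asymp\varepsilon$. For small $\varepsilon$, every point with $h\le\varepsilon^2$ has depth at most $4$.

**Step 1: the expected step size.** By (4), $\alpha\lesssim\min\{1,G(1+t/\theta^2)/\lambda\}$. Lemma 3(3), (9) and (5) give
$$\mathbb E[\alpha\mid x]\lesssim\omega\big(G(1+t/\theta^2)\big)\lesssim\Big(1+\frac{\varepsilon^3}{\psi(x)^2}\Big)\omega(\varepsilon)\qquad(x\in\mathcal D).\tag{16}$$

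**Step 2: aligned points lie in a tube.** Let $y_1,y_2\in C$ have gradient norms $G_i$ and depths $t_i$. Lemma 1 gives $\langle\mu(y_1),y_1-y_2\rangle\le t_1-t_2$, and symmetrically. By strong convexity,
$$m\|y_1-y_2\|^2\le\big(\psi(y_1)+\psi(y_2)\big)\|y_1-y_2\|+(G_1-G_2)(t_1-t_2).$$
Since $|G_1-G_2|\le L\|y_1-y_2\|$, we obtain
$$m\|y_1-y_2\|\le\psi(y_1)+\psi(y_2)+L|t_1-t_2|.\tag{17}$$

**Step 3: the tube is rarely hit.** We claim that, for $x\in\mathcal D$ and $\tau>0$,
$$\mathbb P\big(a\ge\sqrt\varepsilon,\ \psi(x^+)\le\tau\varepsilon^{3/2}\big)\lesssim\tau^3.\tag{18}$$
It suffices to treat $\tau$ below a small constant. We first check that this event forces $\|x^+-x\|\ge c_4\varepsilon^{3/2}$.

If $\theta\ge\sqrt\varepsilon$, then $\psi(x)\gtrsim\varepsilon^{3/2}$, and the bound follows because $\psi$ is Lipschitz. If $\theta<\sqrt\varepsilon\le a$, then $b\le2a$ and $\bar b\lesssim a$. Proposition 1 gives
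$$a\gamma\ge at/\bar b\gtrsim\varepsilon,\qquad a\gamma/\ell\gtrsim\min\{a,a\gamma/\zeta\}\gtrsim\sqrt\varepsilon.$$
By (2) and $\ell\ge t$, we get $\|x^+-x\|\ge\min\{\ell,Ga\gamma/(L\ell)\}\gtrsim\varepsilon^{3/2}$.

Put $\rho=\tau\varepsilon^{3/2}$. On the event in (18), the flat $x+U$ therefore meets one of the sets
$$E_i=\{y\in C:\ \psi(y)\le\rho,\ \|y-x\|\ge c_4\varepsilon^{3/2},\ i\rho\le t(y)-t(x)<(i+1)\rho\},\qquad i\in\mathbb Z.$$
By (17), $\operatorname{diam}E_i\lesssim\rho$. Every point of $E_i$ has distance at least $\rho\max\{c_4/\tau,|i|-1\}$ from $x$.

For fixed $y\ne x$, the ratio $\operatorname{dist}(y-x,U)^2/\|y-x\|^2$ has law $\mathrm{Beta}(\frac{n-d}2,\frac d2)$. Since $n-d\ge4$, the flat passes within $K\rho$ of $y$ with probability $\lesssim(\rho/\|y-x\|)^4$. A union bound over one point from each nonempty $E_i$ bounds the probability in (18) by
$$K\sum_{i\in\mathbb Z}\max\{c_4/\tau,|i|-1\}^{-4}\lesssim\tau^3.$$

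**Step 4: depth is lost slowly.** Integrating (18) gives
$$\mathbb E\big[\mathbf 1_{\{a\ge\sqrt\varepsilon\}}\,\varepsilon^3/\psi(x^+)^2\big]\lesssim1.$$
Also $\mathbb P(a<\sqrt\varepsilon)\lesssim\varepsilon^{d/2}\le\omega(\varepsilon)$. Apply these bounds at step $i-1$, and apply (16) or $\alpha_i\le1$ at step $i$. This yields
$$\mathbb E\big[\alpha_i\mathbf 1_{\{x_{i-1},x_i\in\mathcal D\}}\big]\lesssim\omega(\varepsilon).$$
Let $\Sigma=\sum_{i=2}^{k+1}\alpha_i\mathbf 1_{\{x_{i-1},x_i\in\mathcal D\}}$. For small $c_2$, Markov's inequality gives $\mathbb P(\Sigma>1/2)\le c_3/2$.

On $\mathcal E\cap\{\Sigma\le1/2\}$, induction using (6) shows that $t(x_i)\ge t(x_2)/2$ and $x_i\in\mathcal D$ for all $2\le i\le k+2$. Hence $h_k\ge h_{k+2}\gtrsim\varepsilon^2$ with probability at least $c_3/2$. ∎

### D.2 Scales are rarely skipped

**Lemma 6 (Overshoot).** *For $x\ne x^*$ and $0<\tau\le1/2$,*
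$$\mathbb P\big(h(x^+)\le\tau h(x)\big)\lesssim\sqrt\tau\ \frac{\mathbb E\delta}{h(x)}.$$

*Proof.* Call this event $\mathcal O$. Let $z=(x-x^*)/\|x-x^*\|$, and let $z'$ be its component orthogonal to $U'$. Since $\nabla f(x^*)=0$, we have $\langle z',u\rangle=\langle z,u\rangle\ge m/L$.

On $\mathcal O$, (15) gives $\operatorname{dist}(z',\mathbb R\hat u)=\operatorname{dist}(z,U)\lesssim\sqrt\tau$. Thus $a=\langle\hat u,u\rangle$ lies within $K\sqrt\tau$ of $\langle z',u\rangle/\|z'\|$. The variable $a$ is independent of $U'$ and has a bounded density, so
$$\mathbb P(\mathcal O\mid U')\lesssim\sqrt\tau.\tag{19}$$

Fix a small constant $\theta_1\le\theta_0$. If $\theta>\theta_1$, then $\mathbb E\delta\gtrsim h$ by Proposition 2(1), and (19) finishes the proof.

Suppose $\theta\le\theta_1$. On $\mathcal O$, (2) and Proposition 1 give
$$G^2\lesssim\delta\lesssim G^2(\theta+t/\ell)^2.$$
For small $\theta_1$, this forces $\ell\lesssim t$. Then $\theta\sqrt S\lesssim\zeta\le2\ell\lesssim t$, which is a condition on $U'$ alone. Put $y=\min\{1,t^2/\theta^2\}$. By (19) and Lemma 3(3),
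$$\mathbb P(\mathcal O)\lesssim\sqrt\tau\,y^{(d-1)/2}\le\sqrt\tau\,\omega(y).$$
By (15), $P\asymp h$ and $J/P\asymp y$. Proposition 2(2) therefore gives $\omega(y)\lesssim\mathbb E\delta/h$. ∎

### D.3 Proof of Theorem 2

For large $k$, choose $\varepsilon$ with $\omega(\varepsilon)=c_2/k$. Then $\varepsilon^2\asymp r_d(k)$, $\varepsilon\le c_2$ and $\varepsilon^2<h_0$. By Theorem 1, the stopping time $\nu=\min\{i:h_i\le\varepsilon^2\}$ is almost surely finite.

Let $0<\tau\le1/2$. Applying Lemma 6 at each step before $\nu$ gives
$$\mathbb P(h_\nu<\tau\varepsilon^2)\lesssim\varepsilon\sqrt\tau\ \mathbb E\sum_{i<\nu}\frac{h_i-h_{i+1}}{h_i^{3/2}}
\le\varepsilon\sqrt\tau\int_0^\infty\max\{y,\varepsilon^2\}^{-3/2}\,dy=3\sqrt\tau.$$
Fix a constant $\tau$ for which this probability is at most $1/2$.

On the complementary event, $\tau\varepsilon^2\le h_\nu\le\varepsilon^2$, so $k\le c_2/\omega(\sqrt{h_\nu})$. Lemma 5 and the strong Markov property now give
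$$\mathbb P\big(h_{\nu+k}\ge c_2\tau\varepsilon^2\big)\ge c_2/2.$$
Since $h_k\ge h_{\nu+k}$, the theorem follows. ∎

## E Random lines and mixed sections

**Proof of Theorem 3.** Proposition 2(3) and (8) give
$$\mathbb E\delta\gtrsim\frac{\min\{Gt,G^2\}+G^2\theta^3}n\gtrsim\frac{h^{3/2}}n.\tag{20}$$
By Jensen's inequality, $A_k=\mathbb Eh_k$ satisfies $A_{k+1}\le A_k-cA_k^{3/2}/n$. Hence $A_{k+1}^{-1/2}\ge A_k^{-1/2}+c/(2n)$, which is the first claim.

If $\nabla f(x^*)=0$, then $G^2\asymp h$. By (8), either $\theta\gtrsim1$ or $\min\{Gt,G^2\}\gtrsim h$. In both cases, the first inequality in (20) gives $\mathbb E\delta\gtrsim h/n$.

Now let $G^*=\|\nabla f(x^*)\|>0$. Then $x^*\in\partial C$ and $\psi(x^*)=0$. Choose $x_0\in\partial C$ with $\|x_0-x^*\|=cG^*/k$. The Lipschitz bound on $\psi$ and (7) give $\theta(x_0)\le1/k$ for small $c$.

A line through $x_0$ with direction $w$ contains a feasible descent direction only if $\langle w,u\rangle\langle w,\mu\rangle\le0$. This has probability $\phi/\pi\le\theta/2$. So with probability at least $1/2$, the method does not move during the first $k$ steps. Hence $\mathbb Eh_k\ge h_0/2\gtrsim(G^*/k)^2$. ∎

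**Proof of Corollary 1.** Average parts 1 and 3 of Proposition 2, and apply (8):
$$\mathbb E\delta\gtrsim\frac{\min\{Gt,G^2\}+G^2\theta^2}n\gtrsim\frac hn.\qquad∎$$
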